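# The Effective Sample Size of Kernel Density Estimation for $\mathcal C$-mixing Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hang, Steinwart, Feng and Suykens showed that the kernel density estimator is universally $L_1$-consistent for geometrically $\mathcal C$-mixing dynamical systems, provided that $h_n\to0$ and $nh_n^d$ outgrows a power of $\log n$. We determine how far the hypotheses on mixing and bandwidth can be relaxed. First, for Lipschitz observables and an arbitrary mixing rate $(\rho_k)$, universal consistency in mean holds if and only if $h_n\to0$ and $N_nh_n^d\to\infty$, where
$$N_n=n\Big(1+\sum_{k\le n}(\rho_k/k)^{d/(d+1)}\Big)^{-(d+1)}.$$
Second, if the series converges, the classical conditions for independent data give almost sure consistency. If it diverges, they are insufficient even for Lebesgue-preserving ergodic maps. Third, we find the minimax $L_1$-rate for Hölder densities under every polynomial mixing rate, up to a logarithm at two critical exponents. There are three regimes. The kernel estimator is optimal in each, and the lower bounds hold for noiseless orbits. The results extend to Hölder observables.

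**Keywords:** Kernel density estimation, dynamical system, $\mathcal C$-mixing process, universal consistency, effective sample size, minimax lower bound

## 1. Introduction

The invariant density of a dynamical system describes where its orbits spend their time, and often it has to be recovered from a single orbit. Given observations $X_1,\dots,X_n\in\mathbb R^d$ with common density $f$, the standard tool is the kernel density estimator
$$f_{D,h}(x)=\frac1{nh^d}\sum_{t=1}^nK\Big(\frac{x-X_t}{h}\Big).$$
For independent observations its consistency is completely understood. Devroye (1983) proved that, for any probability densities $K$ and $f$, the convergence $\|f_{D,h_n}-f\|_1\to0$ holds in probability, or almost surely, if and only if
$$h_n\to0\quad\text{and}\quad nh_n^d\to\infty. \tag{1}$$
Under ergodicity alone the estimator can fail (Györfi and Lugosi, 1992), and so can every other procedure (Adams and Nobel, 1998).

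An orbit $X_t=T^t(X_0)$ is not strongly mixing, because each observation determines all later ones. It may nevertheless be $\mathcal C$-mixing in the sense of Maume-Deschamps (2006), a notion that tests dependence only against regular observables. Hang et al. (2016) analyzed $f_{D,h}$ in this setting with the Bernstein inequality of Hang and Steinwart (2017). For mixing coefficients of order $\exp(-bk^\gamma)$, they obtained universal $L_1$-consistency under
$$h_n\to0\quad\text{and}\quad nh_n^d/(\log n)^{(2+\gamma)/\gamma}\to\infty. \tag{2}$$
For compactly supported $\alpha$-Hölder densities they obtained the rate
$$\big((\log n)^{(2+\gamma)/\gamma}/n\big)^{\alpha/(2\alpha+d)}. \tag{3}$$

The aim of this paper is to find the limits of these two results. To each mixing rate we attach an explicit effective sample size $N_n$, and we show that replacing $n$ by $N_n$ in (1) gives a necessary and sufficient condition. For Lipschitz observables, (1) itself remains sufficient exactly when $\sum_k(\rho_k/k)^{d/(d+1)}<\infty$. Thus the logarithm in (2) can be deleted, and geometric decay can be weakened to $k^{-\theta}$ for any $\theta>1/d$, but not to $k^{-1/d}$. For $d\ge2$ this allows correlations that are not summable.

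The same analysis gives minimax rates. In dimension one, (3) turns out to be the exact minimax rate for coefficients of order $k^{-1}(\log k)^{2/\gamma-1}$.

Section 2 fixes the setting. Section 3 states the results and compares them with earlier work. Section 4 contains the proofs, and Section 5 concludes.

## 2. Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the maximum norm on $\mathbb R^d$, $B(x,r)$ for its closed balls, $|A|$ for Lebesgue measure, and $\mathbb I=[0,1)^d$. A *dyadic number* is one of $1,\frac12,\frac14,\dots$. A *dyadic cube* of side $r$ is a set $r(z+\mathbb I)$ with $z\in\mathbb Z^d$. The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to constants.

Let $[g]_s=\sup_{x\ne y}|g(x)-g(y)|/\|x-y\|^s$. Throughout, $s\in(0,1]$ is fixed, and
$$\|g\|_{\mathcal C}=\|g\|_\infty+[g]_s,\qquad p=1+\frac sd\in(1,2],\qquad \kappa=1-\frac1p=\frac s{d+s}.$$
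Lipschitz observables correspond to $s=1$. We often use the identities $(d+s)/p=d$ and $s/p=d\kappa$.

### 2.2 Dynamical Systems and $\mathcal C$-mixing Processes

All processes $(X_t)_{t\ge1}$ are stationary, with a marginal law $P$ that has a density $f$. A process is a *dynamical system* if $X_t=T^t(X_0)$, where $X_0$ has law $P$ and $T$ is a Borel map that preserves $P$ and is ergodic.

**Definition 1.** The $\mathcal C$-mixing coefficients and their time-reversed versions are
$$\phi(k)=\sup_{t\ge1,\ \|g\|_{\mathcal C}\le1}\big\|\mathbb E\big(g(X_{t+k})\mid X_1,\dots,X_t\big)-\mathbb E_Pg\big\|_\infty,$$
$$\phi_{\rm rev}(k)=\sup_{t\ge1,\ \|g\|_{\mathcal C}\le1}\big\|\mathbb E\big(g(X_t)\mid X_{t+k},X_{t+k+1},\dots\big)-\mathbb E_Pg\big\|_\infty.$$
A *rate* is a sequence $1=\rho_0\ge\rho_1\ge\dots>0$ tending to zero. The class $\mathcal M(\rho)$ consists of the processes with $\phi(k)=O(\rho_k)$ or $\phi_{\rm rev}(k)=O(\rho_k)$.

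By $L_1$–$L_\infty$ duality, these are the coefficients of Hang et al. (2016) for the space of bounded $s$-Hölder functions.

**Definition 2.** The *effective sample size* of a rate $\rho$ is
$$N_n=nS_n^{-1/\kappa},\qquad\text{where}\quad S_n=1+\sum_{k=1}^n(\rho_k/k)^{1/p}.$$
We put $S_\infty=\lim_nS_n$.

Since $\rho_k\to0$, we have $S_n=o(n^\kappa)$ and hence $N_n\to\infty$. The following orders occur for $s=1$.

| $\rho_k$ | $N_n$ |
|---|---|
| geometric, or $k^{-\theta}$ with $\theta>1/d$ | $n$ |
| $k^{-1/d}(\log k)^{-1-1/d}$ | $n/(\log\log n)^{d+1}$ |
| $k^{-1/d}$ | $n/(\log n)^{d+1}$ |
| $k^{-\theta}$ with $\theta<1/d$ | $n^{\theta d}$ |

### 2.3 Kernel Density Estimation: Assumptions and Formulations

A *kernel* is any Borel probability density $K$ on $\mathbb R^d$. It is *regular* if it is Lipschitz and vanishes outside $B(0,1)$, as the Triangle and Epanechnikov kernels do. Let $K_h=h^{-d}K(\cdot/h)$ and let $D_n$ be the empirical measure. Then $f_{D,h}=K_h*D_n$, with mean $f_{P,h}=K_h*P$. Bandwidths are deterministic.

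We control the estimator on bounded Borel sets $G$ such that, for some $M\ge1$,
$$P(B(x,r))\le Mr^d\qquad\text{for all }x\in G,\ r>0. \tag{4}$$
This places no restriction on $f$. Its Hardy–Littlewood maximal function is finite almost everywhere, so $G$ and $M$ can always be chosen with $P(G)$ arbitrarily close to one.

## 3. Consistency and Convergence Analysis

### 3.1 An Overview of the Analysis

The following informal calculation explains the formula for $N_n$. To collect mass $\pi$ on $m$ given points, starting from a bounded density, one must move that mass a distance of about $(\pi/m)^{1/d}$. An observable of unit $\mathcal C$-norm then detects a change of order $\pi^pm^{-s/d}$. The mixing condition therefore allows a process to return to $m$ points seen about $k$ steps earlier with probability about $m^\kappa\rho_k^{1/p}$.

Suppose that a new point appears once every $\tau$ steps, so that $m\approx k/\tau$. Summing over dyadic lags $k\le n$ gives a total return probability of order $\tau^{-\kappa}S_n$. This is of order one when $\tau=S_n^{1/\kappa}$, and the sample then consists mostly of copies of $n/\tau=N_n$ points.

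The lower bounds realize this mechanism with a deterministic map. The upper bounds show that nothing worse can happen.

### 3.2 An Oracle Inequality under $L_1$-Norm

Put $\epsilon_j=\rho_{2^j-1}$ for $j\ge0$, and
$$\mathcal E(n,h)=\sum_{2^j\le n}\min\Big\{\frac{\epsilon_j}{h^s},\ \Big(\frac{2^j}{nh^d}\Big)^{\kappa}\epsilon_j^{1/p},\ \Big(\frac{2^j}{nh^d}\Big)^{1/2}\epsilon_j^{1/p}\Big\}. \tag{5}$$

**Theorem 3.** *Let $K$ be regular, let $\phi\le c_0\rho$ or $\phi_{\rm rev}\le c_0\rho$, and let $G$ be a bounded Borel set satisfying (4). For all $n\ge1$ and $0<h\le1$ there is a centered random variable $\zeta$ such that*
$$\int_G|f_{D,h}-f_{P,h}|\le C\,\mathcal E(n,h)+\zeta,\qquad (\mathbb E\zeta^2)^{1/2}\le C\sum_{2^j\le n}\Big(\frac{2^j}n\Big)^{1/2}\min\Big\{1,\frac{\epsilon_j}{h^s}\Big\}.$$
*The constant $C$ depends only on $d,s,K,c_0,M$ and $|G|$. Moreover, $\mathcal E(n,h)\le2(N_nh^d)^{-\kappa}$.*

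### 3.3 Results on Universal Consistency

The main result makes no regularity assumption on the kernel or the density.

**Theorem 4.** *Let $K$ be a kernel, $\rho$ a rate, and $(h_n)$ a positive sequence.*

*(i) We have $\mathbb E\|f_{D,h_n}-f\|_1\to0$ for every process in $\mathcal M(\rho)$ if and only if*
$$h_n\to0\quad\text{and}\quad N_nh_n^d\to\infty.$$

*(ii) If $S_\infty<\infty$ and (1) holds, then $\|f_{D,h_n}-f\|_1\to0$ almost surely for every process in $\mathcal M(\rho)$.*

When $S_\infty=\infty$, the bandwidth $h_n=N_n^{-1/d}$ satisfies (1) but not the condition in (i). Hence the sufficiency of (1) extends to $\mathcal M(\rho)$ exactly when $S_\infty<\infty$. Otherwise the failure occurs for dynamical systems with uniform density, and the error can be almost as large as possible.

**Theorem 5.** *Let $K$ be a kernel, and suppose that $S_\infty=\infty$ and $\liminf_nN_nh_n^d<\infty$. For every $\varepsilon>0$ there is an ergodic Lebesgue-preserving map $T:\mathbb I\to\mathbb I$ with $\phi_{\rm rev}(k)=O(\rho_k)$ and*
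$$\limsup_{n\to\infty}\mathbb E\|f_{D,h_n}-\mathbf 1_{\mathbb I}\|_1\ge2-\varepsilon.$$

### 3.4 Convergence Rates under $L_1$-Norm

Fix $\alpha\in(0,1]$ and a regular kernel $K$. Let $\mathcal P$ be the class of processes with $\phi\le\rho$ or $\phi_{\rm rev}\le\rho$ whose density vanishes outside $[-2,2]^d$ and satisfies $[f]_\alpha\le1$. Let $\mathcal P_{\rm dyn}$ be the subclass of dynamical systems. Define
$$R_n=\inf_{\hat f}\sup_{\mathcal P_{\rm dyn}}\mathbb E\|\hat f-f\|_1,\qquad R_n^K=\inf_{h>0}\sup_{\mathcal P}\mathbb E\|f_{D,h}-f\|_1,$$
where $\hat f$ ranges over all estimators based on $X_1,\dots,X_n$. Clearly $R_n\le R_n^K$.

**Theorem 6.** *Let $\rho_k\asymp k^{-\theta}$ with $\theta>0$, and put*
$$\omega=\begin{cases}2\alpha+d,&\theta\ge p/2,\\ d+\alpha p/\theta,& s/d\le\theta\le p/2,\\ \alpha+(\alpha+s)/\theta,&\theta\le s/d.\end{cases}$$
*If $\theta\notin\{s/d,\,p/2\}$, then $R_n\asymp R_n^K\asymp n^{-\alpha/\omega}$. At the two critical values,*
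$$n^{-\alpha/\omega}\lesssim R_n\le R_n^K\lesssim n^{-\alpha/\omega}\log n.$$

Unless $d=s=1$, there is thus a range $s/d<\theta<p/2$ in which (1) still gives universal consistency, but no estimator attains the rate for independent data. For $d=s=1$ the two thresholds coincide, and the transition can be described more finely.

**Theorem 7.** *(i) If $S_\infty=\infty$, then $n^{\alpha/(2\alpha+d)}R_n\to\infty$. If $d=s=1$ and $S_\infty<\infty$, then $R_n\asymp R_n^K\asymp n^{-\alpha/(2\alpha+1)}$.*

*(ii) If $d=s=1$ and $\rho_k\asymp k^{-1}(\log ek)^\beta$ with $\beta>-2$, then*
$$R_n\asymp R_n^K\asymp\big((\log n)^{2+\beta}/n\big)^{\alpha/(2\alpha+1)}.$$

The choice $\beta=2/\gamma-1$ gives the rate (3).

### 3.5 Comments and Discussions

Yuan and Spindler (2022) reduced the factor $(\log n)^{2/\gamma}$ in the Bernstein inequality behind (2) and (3) to $(\log n)^{1/\gamma}$. They, and earlier Blanchard and Zadorozhnyi (2019), also proved concentration inequalities under polynomial $\mathcal C$-mixing, at the cost of a power of $n$. Theorems 4 and 6 show that there is no such cost for consistency when $\theta>s/d$, and none for the expected $L_1$-error when $\theta>p/2$.

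In dimension one, Dedecker and Prieur (2005) and Dedecker and Merlevède (2016) obtained the rates for independent data when a coefficient defined through distribution functions is summable. For Lipschitz observables and a bounded, compactly supported density, the standard comparison of coefficients turns this into $\sum_k\sqrt{\rho_k}<\infty$. By Theorem 7, the exact condition for $L_1$-loss is $\sum_k\sqrt{\rho_k/k}<\infty$.

Ragache and Wintenberger (2006) obtained the pointwise rate for independent data when $\theta>1+2/d+1/\alpha$, using a multi-point Lipschitz coefficient and additional hypotheses. They asked for minimax rates under polynomial decay. Theorem 6 addresses that question for $L_1$-loss and the coefficients of Definition 1.

On a bounded interval the Lipschitz norm dominates the $BV$ norm. The positive results therefore also cover $BV$-mixing systems, such as the Gauss map and the $\beta$-maps.

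Several of our tools have known antecedents. Dyadic martingale decompositions of the kind used here belong to the theory of Maxwell and Woodroofe (2000) and Peligrad and Utev (2005); see Wu and Zhao (2008) for exponents below two. Lemma 8 is related to the interpolation inequalities for transport distances of Cinti and Otto (2016). Lemma 9 is a pathwise martingale inequality in the spirit of Rakhlin and Sridharan (2017). The sliding-window maximum in Section 4.2 is the winnowing device of Schleimer et al. (2003). Producing a generator by successive small perturbations is standard in ergodic theory, and Proposition 13 uses Assouad's method (Tsybakov, 2009).

The results have three limitations.

- The maps in the lower bounds are only Borel measurable. They show what the mixing hypothesis can deliver, and smoothness of $T$ may allow more.
- When $S_\infty=\infty$, we characterize consistency in mean, equivalently in probability, but not almost sure consistency.
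- Except for $d=s=1$, we do not determine the power of the logarithm at the critical values in Theorem 6.

## 4. Proofs of Section 3

### 4.1 Upper Bounds

The first lemma is the source of the exponent $p$.

**Lemma 8.** *Let $K$ be regular, let $G$ satisfy (4), and let $0<h\le1$. Let $Q$ be a probability measure with $|\int g\,d(Q-P)|\le\epsilon\|g\|_{\mathcal C}$ for all $g$. Then $u=K_h*(Q-P)$ satisfies*
$$\|u\|_1\lesssim\epsilon h^{-s},\qquad \|u\|_{L_q(G)}\lesssim\epsilon^{1/p}h^{-d(1-1/q)}\quad(p\le q\le2),$$
*with constants depending only on $d,s,K,M$.*

**Proof.** The function $g(y)=\int\operatorname{sign}(u(x))K_h(x-y)\,dx$ is bounded by one and has Lipschitz constant $O(1/h)$. Hence $\|g\|_{\mathcal C}\lesssim h^{-s}$, which gives the first bound.

Tile $\mathbb R^d$ by half-open cubes $A$ of side $h$, and put $r_A=(Q(A)/4M)^{1/d}\le1$. Call $A$ *heavy* if $r_A\ge2^{1+1/s}h$ and $A$ meets $B(x_A,h)$ for some $x_A\in G$. There are finitely many heavy cubes. Define
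$$g(y)=\max_{A\text{ heavy}}\big(r_A^s-\|y-x_A\|^s\big)_+,$$
with $g=0$ if there are none. Then $\|g\|_{\mathcal C}\le2$. On a heavy cube $A$ we have $g\ge r_A^s-(2h)^s\ge r_A^s/2$. Summing over heavy cubes and using (4),
$$\int g\,dQ\ge\frac12\sum r_A^sQ(A),\qquad \int g\,dP\le\sum Mr_A^{d+s}=\frac14\sum r_A^sQ(A).$$
It follows that
$$\sum_{A\text{ heavy}}Q(A)^p\lesssim\epsilon. \tag{6}$$

At most $3^d$ cubes meet any ball $B(x,h)$. By (4), we therefore have $|u|\le C+H$ on $G$, where $C$ is a constant and
$$H(x)=\|K\|_\infty h^{-d}\sum_{A\text{ heavy},\ A\cap B(x,h)\ne\emptyset}Q(A).$$
Since $q\ge p$, (6) gives $\|H\|_q\lesssim h^{-d+d/q}\epsilon^{1/p}$.

It remains to bound $u_0=\min\{|u|,C\}$, because $|u|\le u_0+H$ on $G$. Put $z=\epsilon h^{-d-s}$. The first bound gives $\|u_0\|_1\lesssim h^dz$. Testing against $K_h(x-\cdot)$ gives $\|u_0\|_\infty\lesssim\min\{1,z\}$. As $1\le q/p\le q$,
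$$\|u_0\|_q^q\lesssim h^d\min\{z,z^q\}\le h^dz^{q/p}.$$
The claim follows from $z^{1/p}=\epsilon^{1/p}h^{-d}$. ∎

**Lemma 9.** *Let $0<|G|<\infty$, $1\le q\le2$ and $\Delta>0$. Let $Y_1,\dots,Y_m$ be bounded, jointly measurable random functions on $G$. Suppose that they are martingale differences at each point, for a common filtration, and that $\|Y_i\|_{L_q(G)}\le\Delta$. Then*
$$\Big\|\sum_{i=1}^mY_i\Big\|_{L_1(G)}\le3|G|^{1-1/q}m^{1/q}\Delta+\sum_{i=1}^m\zeta_i,$$
*where the $\zeta_i$ are real martingale differences with $|\zeta_i|\le\|Y_i\|_{L_1(G)}$.*

**Proof.** For $a>0$ let $\Phi(y)=\sqrt{y^2+a^2}$. Since $|\Phi'|\le1$ and $0\le\Phi''\le1/a$,
$$\Phi(y+z)-\Phi(y)-\Phi'(y)z\le\min\{2|z|,z^2/(2a)\}\le2a^{1-q}|z|^q.$$
Put $\zeta_i=\int_G\Phi'(Y_1+\dots+Y_{i-1})\,Y_i$. Telescoping and integrating over $G$ bounds the norm by $a|G|+2a^{1-q}m\Delta^q+\sum_i\zeta_i$. Take $a=\Delta(m/|G|)^{1/q}$. ∎

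**Proof of Theorem 3.** In the time-reversed case, relabel $X_1,\dots,X_n$ in reverse order; this does not change $f_{D,h}$. Let $\mathcal F_t=\sigma(X_1,\dots,X_t)$, taken to be trivial for $t\le0$. Let $Q_t^j$ be the conditional law of $X_t$ given $\mathcal F_{t-2^j+1}$. Then $Q_t^0=\delta_{X_t}$, and $Q_t^j=P$ when $2^j>n$.

Almost surely,
$$\Big|\int g\,d(Q_t^j-P)\Big|\le\max\{2,c_0\}\,\epsilon_j\|g\|_{\mathcal C}\qquad\text{for all }g.$$
The null set can be chosen independently of $g$, because the unit ball of $\|\cdot\|_{\mathcal C}$ is separable under locally uniform convergence.

With $Y_t^j=K_h*(Q_t^j-Q_t^{j+1})$ we have
$$f_{D,h}-f_{P,h}=\sum_{2^j\le n}\frac1n\sum_{t=1}^nY_t^j.$$
Each $Y_t^j$ is a difference of two densities. Together with Lemma 8, this gives $\|Y_t^j\|_{L_q(G)}\lesssim\Delta_{j,q}$, where
$$\Delta_{j,1}=\min\{1,\epsilon_jh^{-s}\},\qquad\Delta_{j,q}=\epsilon_j^{1/p}h^{-d(1-1/q)}\quad(q=p,2).$$

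The function $Y_t^j$ is $\mathcal F_{t-2^j+1}$-measurable and has conditional mean zero given $\mathcal F_{t-2^{j+1}+1}$. Along each residue class of $t$ modulo $2^j$, it is therefore a martingale difference sequence of length at most $2n/2^j$.

Apply Lemma 9 to each class, with any $q\in\{1,p,2\}$. Level $j$ contributes a deterministic term of order $(2^j/n)^{1-1/q}\Delta_{j,q}$. By orthogonality within each class, it also contributes a centered term with $L_2$-norm of order $(2^j/n)^{1/2}\Delta_{j,1}$. Choosing the best $q$ for each $j$ proves the first two assertions.

Finally, put $w_j=2^{j\kappa}\epsilon_j^{1/p}$. Then $w_0=1$. For $j\ge1$, monotonicity gives $w_j\le2\sum_{2^{j-1}\le k<2^j}(\rho_k/k)^{1/p}$. Hence
$$\sum_{2^j\le n}w_j\le2S_n. \tag{7}$$
The second entry of the minimum in (5) now gives $\mathcal E(n,h)\le2(N_nh^d)^{-\kappa}$. ∎

**Proof of Theorem 4.** *(i)* Independent sequences belong to $\mathcal M(\rho)$, so (1) is necessary by Devroye's theorem. This proves necessity when $S_\infty<\infty$. When $S_\infty=\infty$, the necessity of $N_nh_n^d\to\infty$ follows from Theorem 5, proved below.

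For sufficiency, fix a regular kernel $W$. For any $b>0$,
$$\|f_{D,h}-f\|_1\le\|W_b*(D_n-P)\|_1+2\|K-K*W_{b/h}\|_1+\|K_h*f-f\|_1. \tag{8}$$
The last two terms tend to zero as $b/h\to0$ and $h\to0$.

Fix $\Lambda\ge1$ and a bounded set $G$ satisfying (4), and put $b_n=(\Lambda/N_n)^{1/d}$. Then $b_n\to0$ and $b_n/h_n\to0$. The $L_1$-distance between two densities is twice the integral of the positive part of their difference. Theorem 3 therefore yields
$$\begin{aligned}\|W_{b_n}*(D_n-P)\|_1&\le2\int_G|W_{b_n}*(D_n-P)|+2\int_{G^c}W_{b_n}*f\\&\le4C\Lambda^{-\kappa}+2\zeta_n+2P(G^c)+o(1),\end{aligned} \tag{9}$$
where $\zeta_n$ is centered and the $o(1)$ term is deterministic. Take expectations, and let $n\to\infty$, then $\Lambda\to\infty$, and then $P(G)\to1$.

*(ii)* Now $N_n\asymp n$, and $\sum_jw_j<\infty$ by (7). Since $b_n\ge n^{-1/d}$,
$$\epsilon_jb_n^{-s}\le\big(w_j(n/2^j)^\kappa\big)^p.$$
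Using $\min\{1,y^p\}\le y^{1/2}$, then $\kappa\le1/2$, and then the Cauchy–Schwarz inequality, we get
$$\mathbb E\zeta_n^2\lesssim\Big(\sum_{2^j\le n}(2^j/n)^{1/4}w_j^{1/2}\Big)^2\lesssim\sum_{2^j\le n}(2^j/n)^{1/4}w_j.$$
For $\eta>0$, the right side is summable along $n_i=\lceil(1+\eta)^i\rceil$. Thus $\zeta_{n_i}\to0$ almost surely.

For $n_i\le n<n_{i+1}$ we have $|D_n-D_{n_i}|(\mathbb R^d)\le2\eta$, and $b_{n_i}/h_n\to0$ as $n\to\infty$. Apply (8) with $b=b_{n_i}$, and (9) at $n_i$. Almost surely,
$$\limsup_n\|f_{D,h_n}-f\|_1\le4C\Lambda^{-\kappa}+2P(G^c)+2\eta.$$
Let $\Lambda\to\infty$, $P(G)\to1$ and $\eta\to0$ along sequences. ∎

### 4.2 Construction of the Examples

Let $\xi=(\xi_0,\xi_1,\dots)$ be i.i.d., with an atomless law on a standard Borel space, and let $\vartheta$ be the shift. A *coding* is a measurable $\mathbb R^d$-valued function $F=F(\xi)$. It defines the process $X_t=F(\vartheta^t\xi)$. It has *range* $L$ if it depends only on $\xi_0,\dots,\xi_{L-1}$. Put
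$$\phi_F(k)=\sup_{\|g\|_{\mathcal C}\le1}\big\|\mathbb E(g(F)\mid\xi_k,\xi_{k+1},\dots)-\mathbb Eg(F)\big\|_\infty.$$
We use three elementary facts.

- **(F1)** We have $\phi_{\rm rev}\le\phi_F$. If $F$ has range $L$, then $\phi_F(k)=0$ for $k\ge L$.
- **(F2)** If $\|F-F'\|\le\delta$ almost surely, then $\phi_{F'}\le\phi_F+2\delta^s$.
- **(F3)** Call $F$ *generating* if $\sigma(F)=\sigma(\xi)$ modulo null sets. In that case $F\circ\vartheta=T\circ F$ almost surely for some Borel map $T$. This map preserves the law of $F$, and it is ergodic because $\vartheta$ is.

We also use the isomorphism theorem: any two atomless standard Borel probability spaces are isomorphic modulo null sets.

**The capture construction.** The parameters are integers $\tau,m\ge1$ and *radii* $r_0,\dots,r_{m-1}$, each dyadic or zero. There are three independent ingredients, read from separate components of the $\xi_t$:

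- an input process $(U_t)$, given by a coding of range $L$, whose marginal $P_0$ has a constant density $c\le1$ on $\mathbb I$;
- i.i.d. uniform variables $V_t\in[0,1]$, with $V_t$ read from $\xi_t$;
- i.i.d. points $Z_t\in\mathbb I$, with $Z_t$ read from $\xi_t$, whose law $\nu$ satisfies $\nu(A)=|A|$ for each dyadic cube $A\subset\mathbb I$ with side among the positive radii.

Let $u(t)$ be the index of the largest of $V_t,\dots,V_{t+\tau-1}$. The *centers* at time $t$ are
$$C_{t,i}=Z_{u(t+i\tau)},\qquad0\le i<m.$$
If $U_t$ and some $C_{t,i}$ lie in the same dyadic cube of side $r_i>0$, we say that $t$ is *captured*, and set $X_t=C_{t,i}$ for the least such $i$. Otherwise $X_t=U_t$.

This defines a coding $F$ of range $\max\{L,m\tau\}$, with $\|X_t-U_t\|\le\max_ir_i$. Put
$$\pi=1-\prod_i(1-r_i^d)\ge1-\exp\Big(-\sum_ir_i^d\Big).$$

**Lemma 10.** *(i) Each time is captured with probability $c\pi$. The law of $X_t$ is $P_0+c\pi(\nu-\lambda)$, where $\lambda$ is Lebesgue measure on $\mathbb I$.*

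*(ii) For $k\ge L$ we have $\phi_F(k)\le2\sum_{i\ge\lfloor k/\tau\rfloor}r_i^{d+s}$.*

*(iii) If $m\tau\le n$, all centers at times $1,\dots,n$ have indices in $\mathcal U=\{u(t):1\le t\le2n\}$, and $\mathbb E\,\#\mathcal U\le5n/\tau$.*

**Proof.** *(i)* The $m$ windows used at time $t$ are disjoint. Given $V$, the centers are therefore independent with law $\nu$. Given $U_t=y\in\mathbb I$, center $i$ is selected with probability $r_i^d\prod_{j<i}(1-r_j^d)$, which does not depend on $y$. These probabilities add up to $\pi$. When selected, center $i$ has law $\nu(\cdot\mid A)$, where $A$ is the dyadic cube of side $r_i$ containing $y$. Averaging this law over $y\in\mathbb I$ gives $\nu$.

*(ii)* Let $i_0=\lfloor k/\tau\rfloor$. Let $\mathcal G$ be generated by all of $V$, by $(Z_t)_{t\ge i_0\tau}$ and by $(\xi_t)_{t\ge k}$. Given $\mathcal G$, the input $U_0$ and the centers $C_{0,i}$ with $i<i_0$ are independent, with laws $P_0$ and $\nu$. The output $X_0'$ obtained from these centers alone is thus independent of $\mathcal G$.

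The remaining centers are $\mathcal G$-measurable. We have $X_0\ne X_0'$ only if $X_0'=U_0$ and one of them is selected. For center $i$, this has conditional probability at most $r_i^d$ and moves the point by at most $r_i$. Hence
$$\mathbb E(\|X_0-X_0'\|^s\mid\mathcal G)\le\sum_{i\ge i_0}r_i^{d+s}.$$
For $\|g\|_{\mathcal C}\le1$, both $\mathbb E(g(X_0)\mid\mathcal G)$ and $\mathbb Eg(X_0)$ lie within this distance of $\mathbb Eg(X_0')$.

*(iii)* We have $u(t+1)\ne u(t)$ only if the largest of $V_t,\dots,V_{t+\tau}$ is the first or the last. This has probability $2/(\tau+1)$, so $\mathbb E\,\#\mathcal U\le1+4n/\tau\le5n/\tau$. ∎

The next lemma chooses radii for an arbitrary rate.

**Lemma 11.** *Let $c_0>0$, $n\ge2\tau$ and $c_0\rho_{2\tau}\le1$. There are radii with $m\tau\le n$ and $\max_ir_i^{d+s}\le c_0\rho_{2\tau}$ such that*
$$\sum_{i\ge\lfloor k/\tau\rfloor}r_i^{d+s}\le c_0\rho_k\qquad\text{for all }k\ge1 \tag{10}$$
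*and*
$$\sum_ir_i^d\ge c_1c_0^{1/p}\tau^{-\kappa}(S_n-S_{2\tau}).$$
*Here $c_1>0$ depends only on $d$ and $s$.*

**Proof.** Choose $J$ with $2^{J+1}\tau\le n<2^{J+2}\tau$, and let $m=2^{J+1}-1$. Put $y_j=c_0\rho_{2^{j+1}\tau}$ for $0\le j\le J$, put $y_{J+1}=0$, and let $v_j=y_j-y_{j+1}$. Group $j$ consists of the $2^j$ indices with $2^j-1\le i<2^{j+1}-1$. In this group, let $r_i$ be the largest number, dyadic or zero, with $r_i^{d+s}\le2^{-j}v_j$.

If $\lfloor k/\tau\rfloor$ lies in group $j$, then $k<2^{j+1}\tau$, and the sum in (10) is at most $y_j\le c_0\rho_k$. If it lies in no group, the sum is empty.

Next, $\sum_ir_i^d\ge2^{-d}\sum_j2^{j\kappa}v_j^{1/p}$. By monotonicity of $\rho$ and subadditivity of $y\mapsto y^{1/p}$,
$$c_0^{1/p}(S_n-S_{2\tau})\le\sum_{j\le J}(2^{j+1}\tau)^\kappa y_j^{1/p}\le(2\tau)^\kappa\sum_{l\le J}v_l^{1/p}\sum_{j\le l}2^{j\kappa}\lesssim\tau^\kappa\sum_{l\le J}2^{l\kappa}v_l^{1/p}.\qquad∎$$

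**Proof of Theorem 5.** It suffices to reach $2-6\varepsilon$ for $0<\varepsilon<1$. Choose $C_1$ and an infinite set $\mathcal N$ such that $N_nh_n^d\le C_1$ for $n\in\mathcal N$. Choose $R$ with $\int_{B(0,R)}K\ge1-\varepsilon$, and put
$$\Lambda=5(2R+2)^dC_1/\varepsilon,\qquad\tau_n=\lceil\Lambda S_n^{1/\kappa}\rceil.$$
Then $\tau_n\to\infty$ and $n/\tau_n\to\infty$. Since $S_k=o(k^\kappa)$, we also have $\tau_n^{-\kappa}(S_n-S_{2\tau_n})\to\Lambda^{-\kappa}$.

Fix $c_0$ with $c_1c_0^{1/p}\Lambda^{-\kappa}>\log(1/\varepsilon)$. For large $n$, Lemma 11 with $\tau=\tau_n$ provides radii that satisfy (10) and $\pi\ge1-\varepsilon$. Their maximum tends to zero as $n\to\infty$.

*Construction.* Let $\xi_t=(\xi_{t,l})_{l\ge0}$ have independent components, uniform on $[0,1]$. Start with a function $F_0$ of $\xi_{0,0}$ that is uniform on $\mathbb I$, and with $L_0=\eta_0=n_0=1$. We construct codings $F_l$, uniform on $\mathbb I$ and measurable with respect to
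$$\mathcal G_l=\sigma(\xi_{t,i}:t<L_l,\ i\le l).$$
Stage $l\ge1$ has three steps.

1. Choose $n_l\in\mathcal N$ with $n_l>n_{l-1}$, so large that the radii above exist and are at most $\eta_{l-1}/4$. Apply the capture construction to the input $F_{l-1}$, with $\nu=\lambda$ and with $(V_t,Z_t)$ read from $\xi_{t,l}$. Call the result $F_l'$, and put $L_l=L_{l-1}+n_l$. By Lemma 10, $F_l'$ is uniform, and $\phi_{F_l'}(k)\le2c_0\rho_k$ for $k\ge L_{l-1}$.

2. Choose a dyadic $\delta_l\le\min\{\eta_{l-1}/4,\ h_{n_l}/2,\ \rho_{L_l}^{1/s}/2\}$. For each dyadic cube $A\subset\mathbb I$ of side $\delta_l$, regard $\{F_l'\in A\}$ as a set in the coordinates that generate $\mathcal G_l$. It has measure $|A|$, so it can be mapped isomorphically onto $A$. These maps together define a uniform coding $F_l$ that generates $\mathcal G_l$ and satisfies $\|F_l-F_l'\|\le\delta_l$.

3. Each of the finitely many coordinates generating $\mathcal G_l$ is a bounded Borel function of $F_l$. It is therefore within $1/l$, in $L_1$, of a uniformly continuous function of $F_l$. Choose $0<\eta_l\le\delta_l$ so that each of these continuous functions varies by at most $1/l$ over distance $\eta_l$.

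We have $\|F_l-F_{l-1}\|\le\eta_{l-1}/2$ and $\eta_l\le\eta_{l-1}/4$. So $F_l$ converges to a uniformly distributed coding $F$, with $\|F-F_l\|\le\eta_l$ and $\|F-F_l'\|\le2\delta_l$.

By step 3, every $\xi_{t,i}$ is an $L_1$-limit of functions of $F$. Thus $F$ is generating, and (F3) gives an ergodic Lebesgue-preserving map $T$.

*Mixing.* Given $k\ge1$, choose $l$ with $L_{l-1}\le k<L_l$. By (F1) and (F2),
$$\phi_{\rm rev}(k)\le2c_0\rho_k+2(2\delta_l)^s\le(2c_0+2)\rho_k.$$

*Error.* Let $n=n_l$ and $h=h_n$. Let $E$ be the union of the balls $B(Z_u,(R+1)h)$, $u\in\mathcal U$, from stage $l$. By Lemma 10(iii),
$$\mathbb E|E|\le5(2R+2)^dnh^d/\tau_n\le\varepsilon.$$
If $t\le n$ is captured at stage $l$, then $F(\vartheta^t\xi)$ is within $h$ of one of these points $Z_u$. Its kernel then puts mass at least $1-\varepsilon$ on $E$. Consequently,
$$\mathbb E\|f_{D,h}-\mathbf 1_{\mathbb I}\|_1\ge2\,\mathbb E\Big(\int_Ef_{D,h}-|E|\Big)\ge2\big((1-\varepsilon)^2-\varepsilon\big)\ge2-6\varepsilon.\qquad∎$$

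### 4.3 Minimax Rates

A general estimator might extract information from the remote digits of a noiseless orbit. The next lemma prevents this by choosing the map at random. Let
$$f_0(x)=\prod_{i=1}^d\tfrac12\min\{1,(x_i+1)_+,(2-x_i)_+\},$$
and let $P_0$ be the law with this density. We have $f_0=2^{-d}$ on $\mathbb I$. The oscillation and the Lipschitz constant of $f_0$ are at most $1/2$, so $[f_0]_\alpha\le1/2$.

For a process with marginal $P$ and a dyadic $\delta$, define its *$\delta$-resampling* $(X_t')$ as follows. Given $(X_t)$, the points $X_t'$ are independent, and $X_t'$ has the law $P$ conditioned on the dyadic cube of side $\delta$ containing $X_t$.

**Lemma 12.** *Let $F$ be a coding of range $L$ with $\phi_F\le\rho/2$, whose law $P$ has a density between $f_0/2$ and $2f_0$. Let $n\ge1$ and $\eta>0$, and let $\delta$ be dyadic with $4\delta^s\le\rho_L$. There is a mixture of dynamical systems, each with marginal $P$ and $\phi_{\rm rev}\le\rho$, under which the law of the first $n$ observations is within total variation $\eta$ of the law of the $\delta$-resampling $(X_1',\dots,X_n')$.*

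**Proof.** Add an independent uniform component to each $\xi_t$, so that the resampling is given by a coding $F'$ of range $L$ and law $P$. The points $X_1',\dots,X_n'$ are almost surely distinct. Choose a dyadic $\delta'\le\delta$ such that they lie in distinct dyadic cubes of side $\delta'$ with probability at least $1-\eta$. Below, $A$ ranges over the finitely many such cubes with $P(A)>0$.

Split $A$ repeatedly into two boxes of equal $P$-mass, cycling through the coordinates. Each half has at most $7/8$ of the $P_0$-mass of its parent. Since $P_0$ is a product measure with positive density on $(-1,2)^d$, the diameters of the boxes tend to zero uniformly.

Following nested boxes thus defines an isomorphism $\Psi_A$ from fair bit sequences to $(A,P(\cdot\mid A))$. There are increasing integers $m_k$ such that, for all $A$,
$$\|\Psi_A(w)-\Psi_A(w')\|^s\le\rho_k/2\quad\text{if $w$ and $w'$ agree in the first $m_k$ places.}$$

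Conditionally on $\{F'\in A\}$, encode $(\xi_0,\dots,\xi_{L-1})$ isomorphically as a fair bit sequence. Do the same for each $\xi_k$ with $k\ge L$; these variables are independent of that event. Interleave all the sequences into one fair sequence $w$, placing the bits of $\xi_k$ beyond position $m_k$. Given a bit sequence $z_A$ for each $A$, define
$$F_z=\Psi_A(w\oplus z_A)\quad\text{on }\{F'\in A\},$$
where $\oplus$ is bitwise addition modulo two.

For every $z$, the coding $F_z$ is generating, has law $P$, and satisfies $\|F_z-F\|\le\delta$. For $k<L$, (F2) gives $\phi_{F_z}(k)\le\rho_k/2+2\delta^s\le\rho_k$. For $k\ge L$, $F_z$ is within $(\rho_k/2)^{1/s}$ of a coding of range $k$, so again $\phi_{F_z}(k)\le\rho_k$. By (F1) and (F3), $F_z$ defines a dynamical system of the required kind.

Finally, let the $z_A$ be independent fair bit sequences, independent of $\xi$. Let $A_t$ be the cube of side $\delta'$ containing $X_t'$. Given $\xi$, if $A_1,\dots,A_n$ are distinct, the points $F_z(\vartheta^t\xi)$, $1\le t\le n$, are independent with laws $P(\cdot\mid A_t)$. This is also the conditional law of $(X_1',\dots,X_n')$ given $(A_1,\dots,A_n)$. The two laws therefore differ by at most $\eta$. ∎

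**Proposition 13.** *Let $h$ be dyadic and $m\tau\le n$. Suppose that the radii satisfy (10) with $c_0=1/4$, and that all positive radii are at least $h$. Then*
$$R_n\ge c_2\min\Big\{h^\alpha,\ \pi,\ \pi\sqrt{\tau/(nh^d)}\Big\},$$
*where $c_2>0$ depends only on $d$.*

**Proof.** We may assume $\pi>0$. Fix a nonzero function $\psi$ that vanishes outside $\mathbb I$ and satisfies $\int\psi=0$, $\|\psi\|_\infty\le1/4$ and $[\psi]_1\le1/2$. For signs $\sigma_A$ indexed by the dyadic cubes $A=x_A+h\mathbb I\subset\mathbb I$, put
$$\psi_\sigma(x)=\sum_A\sigma_A\psi\Big(\frac{x-x_A}h\Big),\qquad a=\frac14\min\Big\{\frac{h^\alpha}\pi,\ 1,\ \sqrt{\frac\tau{nh^d}}\Big\}.$$
Let $\nu_\sigma$ have density $1+a\psi_\sigma$ on $\mathbb I$. It agrees with Lebesgue measure on all dyadic subcubes of side at least $h$.

Apply the capture construction with $\nu=\nu_\sigma$ and with i.i.d. inputs of density $f_0$. By Lemma 10, $\phi_F\le\rho/2$, and the marginal $P_\sigma$ has density
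$$f_\sigma=f_0+2^{-d}\pi a\psi_\sigma.$$
Since $[\psi_\sigma]_\alpha\le h^{-\alpha}/2$, we have $[f_\sigma]_\alpha\le1$. Also $f_0/2\le f_\sigma\le2f_0$.

Let $\sigma$ and $\sigma'$ differ in one sign. Then
$$\mathrm{KL}(\nu_\sigma,\nu_{\sigma'})\le\chi^2(\nu_\sigma,\nu_{\sigma'})\le a^2h^d/3.$$
The sample is a fixed function of $U$, $V$ and $(Z_u)_{u\in\mathcal U}$. The laws of $U$ and $V$ do not depend on $\sigma$, and $\mathcal U$ is determined by $V$. By Lemma 10(iii), the divergence between the two sample laws is at most $5na^2h^d/(3\tau)\le5/48$. By Pinsker's inequality, their total variation distance is at most $1/4$.

On dyadic cubes of side $\delta$, the conditional laws of $P_\sigma$ and $P_{\sigma'}$ agree outside $\mathbb I$. Inside $\mathbb I$ they become uniformly close in total variation as $\delta\to0$. For small $\delta$, the resampled laws are therefore within distance $1/3$.

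Lemma 12 with $\eta=1/12$ now gives sample laws $\mathbb Q_\sigma$, each a mixture over members of $\mathcal P_{\rm dyn}$ with density $f_\sigma$. Neighboring laws are within distance $1/2$. If $\sigma$ and $\sigma'$ differ at $A$, every estimator thus satisfies
$$\mathbb E_{\mathbb Q_\sigma}\int_A|\hat f-f_\sigma|+\mathbb E_{\mathbb Q_{\sigma'}}\int_A|\hat f-f_{\sigma'}|\ge\frac12\int_A|f_\sigma-f_{\sigma'}|=2^{-d}\pi ah^d\|\psi\|_1.$$
Averaging over $\sigma$ and summing over the $h^{-d}$ cubes gives $R_n\ge2^{-d-1}\|\psi\|_1\pi a$. ∎

**Proof of Theorem 6.** Put $H=n^{-1/\omega}$ and $v=nH^d\ge1$.

*Upper bounds.* The densities in $\mathcal P$ are uniformly bounded, so (4) holds on $G=[-3,3]^d$ with a fixed $M$. For $h\le1$, both $f_{D,h}$ and $f_{P,h}$ vanish outside $G$, and $|f_{P,h}-f|\le h^\alpha$. Theorem 3 gives
$$R_n^K\lesssim h^\alpha+\mathcal E(n,h). \tag{11}$$
Take $h=H$, and note that $\epsilon_j\asymp2^{-j\theta}$.

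- If $\theta>p/2$, use the third entry in (5) for all $j$. The sum is $O(v^{-1/2})=O(H^\alpha)$.
- If $s/d<\theta<p/2$, then $\kappa<\theta/p<1/2$. Use the third entry for $2^j\le v$ and the second for $2^j>v$. Both sums are $O(v^{-\theta/p})=O(H^\alpha)$.
- If $\theta<s/d$, put $k_0=nH^\alpha=H^{-(\alpha+s)/\theta}$. Use the second entry for $2^j\le k_0$ and the first for $2^j>k_0$. The sums are $O((k_0/v)^\kappa k_0^{-\theta/p})$ and $O(k_0^{-\theta}H^{-s})$, and both are $O(H^\alpha)$.

At a critical value, the same choices give $O(\log n)$ terms, each of size $O(H^\alpha)$.

*Lower bounds.* Let $\eta>0$ be a small constant, and let $h$ be $\eta H$ rounded down to a dyadic number. Apply Proposition 13 with the following parameters.

- If $\theta\ge p/2$, take $\tau=m=r_0=1$. The sums in (10) are empty and $\pi=1$, so $R_n\gtrsim H^\alpha$.
- If $s/d\le\theta\le p/2$, take $\tau=\lfloor v\rfloor$ and $m=1$. Let $r_0$ be $\eta H^{\alpha/d}$ rounded down to a dyadic number. Then $r_0\ge h$, and $r_0^{d+s}\le\eta^{d+s}H^{\alpha p}\lesssim\eta^{d+s}\rho_\tau$.
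- If $\theta\le s/d$, take $\tau=\lfloor v\rfloor$, $m=\lfloor H^{\alpha-d}\rfloor$, and all $r_i=h$. Then $m\tau\le nH^\alpha$, and $mh^{d+s}\le\eta^{d+s}H^{\alpha+s}\lesssim\eta^{d+s}\rho_{m\tau}$.

The sum in (10) is empty for $k\ge m\tau$. In the last two cases, (10) therefore holds with $c_0=1/4$ once $\eta$ is small enough. In both cases $\pi\asymp H^\alpha$ and $\tau\asymp nh^d$, so $R_n\gtrsim H^\alpha$. ∎

**Proof of Theorem 7.** For $d=s=1$ we have $\kappa=1/2$. By (11) and Theorem 3, with $h=\min\{1,N_n^{-1/(2\alpha+1)}\}$,
$$R_n^K\lesssim N_n^{-\alpha/(2\alpha+1)}. \tag{12}$$

*(i)* If $d=s=1$ and $S_\infty<\infty$, combine (12) with the first lower bound in the preceding proof, which holds for every rate.

Now let $S_\infty=\infty$, with $d$ and $s$ arbitrary, and fix $\tau$. Lemma 11, with $c_0=1/4$ and a sufficiently large fixed sample size, provides radii with $\pi\ge1/2$. Keep these radii, and take a dyadic $h\asymp(\tau/n)^{1/(2\alpha+d)}$. For large $n$, Proposition 13 gives
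$$R_n\gtrsim(\tau/n)^{\alpha/(2\alpha+d)},$$
with a constant independent of $\tau$. Since $\tau$ is arbitrary, the claim follows.

*(ii)* Here $S_n\asymp(\log n)^{1+\beta/2}$, so (12) gives the upper bound. For the lower bound take $\tau=m=\lceil n^{\alpha/5}\rceil$, so that $m\tau\le n$ for large $n$. Let $r_i$ be
$$\frac{\eta(\log n)^{\beta/2}}{\sqrt\tau\,(i+1)}$$
rounded down to a dyadic number.

For $k<m\tau$, the sum in (10) is $O(\eta^2(\log n)^\beta/\max\{k,\tau\})$. This is $O(\eta^2\rho_k)$, because $\log\max\{k,\tau\}\asymp\log n$ and $\rho$ is nonincreasing. So (10) holds with $c_0=1/4$ for a small constant $\eta$. Moreover, $\pi\asymp\tau^{-1/2}S_n$.

Take a dyadic $h\asymp N_n^{-1/(2\alpha+1)}$. All radii are at least $n^{-3/10-o(1)}$, while $h\le n^{-1/3+o(1)}$. Also $\tau\le nh$ for large $n$. Proposition 13 gives
$$R_n\gtrsim\min\{h^\alpha,\ S_n(nh)^{-1/2}\}\asymp N_n^{-\alpha/(2\alpha+1)}.\qquad∎$$

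## 5. Conclusion

For Hölder and Lipschitz observables, the effect of $\mathcal C$-mixing on universal $L_1$-consistency is described by the sequence $N_n$. The kernel estimator is universally consistent in mean exactly when $h_n\to0$ and $N_nh_n^d\to\infty$. The conditions for independent data remain sufficient exactly when $\sum_k(\rho_k/k)^{d/(d+s)}$ converges.

The obstruction is repeated return to previously visited points, spread over many time scales, and it occurs for deterministic systems. The same mechanism gives the minimax lower bounds. Away from the critical exponents, any improvement in order on the rates of Theorem 6 must use information beyond the mixing rate and the Hölder condition.
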